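# TWO-SIDED MOMENT INEQUALITIES FOR NONCOMMUTATIVE POLYNOMIAL MARTINGALES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study polynomials of degree $d$, without diagonal terms, in martingale difference sequences of length $n$ on a tracial probability space. The coefficients have Euclidean norm one, and the differences lie in the unit ball of $L_{dp}$, $2\le p<\infty$. A permutation $\pi$ prescribes the order in which the factors of a monomial, ranked by time, are multiplied. We prove that the $L_p$ norms are bounded uniformly in $n$ if and only if $\pi$ has no peak. In that case the best constant is $\binom{dp-1}{d}^{1/2}$, and it is also the best constant for commuting variables. For every $\pi$ the largest norm is $n^{\nu/2}$ up to a power of $\log n$, where $\nu$ is the matching number of an explicit graph. No logarithm is needed for $d\le5$. We give applications to tails and to iterated stochastic integrals.

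*Mathematics Subject Classification:* 46L53, 60G42, 60E15, 46L07.

## 1. Introduction. Notation. Statement of the problem

Let $\mathcal M$ be a von Neumann algebra with a faithful normal tracial state $\tau$. Write
$$|x|_p=\tau(|x|^p)^{1/p},\qquad T(x,t)=\tau\big(1_{(t,\infty)}(|x|)\big).$$
Let $\mathcal M_0\subset\dots\subset\mathcal M_n$ be von Neumann subalgebras, with trace-preserving conditional expectations $E_i$. For each $m=1,\dots,d$ let $\xi(1,m),\dots,\xi(n,m)$ be martingale differences:
$$\xi(i,m)\in L_1(\mathcal M_i),\qquad E_{i-1}\xi(i,m)=0.$$
A commutative $\mathcal M$ gives classical martingales.

Let $I(d,n)$ be the set of tuples $I=(i_1,\dots,i_d)$ with $1\le i_1<\dots<i_d\le n$. Coefficient arrays $b$ on $I(d,n)$ are real and are extended by zero. We put $\|b\|^2=\sum b^2(I)$.

Since the variables need not commute, we must specify the order of multiplication. A *word* $\pi=\pi(1)\dots\pi(d)$ is a permutation of the *letters* $1,\dots,d$. The letter $m$ stands for the $m$-th factor in order of time. Put
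$$Q_\pi=\sum_{I\in I(d,n)}b(I)\,\xi(i_{\pi(1)},\pi(1))\cdots\xi(i_{\pi(d)},\pi(d)).\tag{1.1}$$
For example,
$$Q_{132}=\sum_{i<j<k}b(i,j,k)\,\xi(i,1)\,\xi(k,3)\,\xi(j,2).$$
For every word, $Q_\pi$ is a martingale in $n$.

**The problem is to determine how large $Q_\pi$ can be when only the unconditional moments of the differences are known.** We therefore define
$$K_\pi(n,p)=\sup\big\{|Q_\pi|_p:\ \|b\|\le1,\ \ |\xi(i,m)|_{dp}\le1\text{ for all }i,m\big\},\tag{1.2}$$
where the algebra and the filtration also vary. Throughout, $2\le p<\infty$ and $n\ge d$. The symbol $C_d$ denotes constants depending only on $d$.

For commuting variables the word plays no role. Ostrovsky [1, Theorem 6] proved that the corresponding supremum is bounded in $n$, and denoted the best bound by $K_M(d,p)$. He proposed extending his estimates to the noncommutative case [1, Remark 6]. We show that such an extension is possible for exactly $2^{d-1}$ of the $d!$ words.

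A *peak* of a word is an interior letter larger than both of its neighbours. A word has no peak exactly when it first decreases and then increases; either part may be absent. Equivalently, for every $m$ the letters $1,\dots,m$ occupy consecutive places.

**Theorem 1.** *The quantity $\sup_nK_\pi(n,p)$ is finite if and only if $\pi$ has no peak. In that case*
$$\sup_nK_\pi(n,p)=K_M(d,p)=\prod_{m=1}^d\Big(\frac{dp}{m}-1\Big)^{1/2}=\binom{dp-1}{d}^{1/2}.\tag{1.3}$$

To describe the other words, form a graph $\Gamma(\pi)$ on the letters. Join $l$ and $m$ if some letter larger than both stands between them in $\pi$. Let $\nu(\pi)$ be the largest number of pairwise disjoint edges of $\Gamma(\pi)$.

The neighbours of a peak are joined. Conversely, the largest letter between two joined letters is a peak. Thus $\nu(\pi)=0$ exactly when there is no peak. Our main result is the following.

**Theorem 2.** *For every word $\pi$ of length $d$,*
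$$\lfloor n/d\rfloor^{\nu(\pi)/2}\le K_\pi(n,p)\le C_d\,(p+\log n)^d\,n^{\nu(\pi)/2}.\tag{1.4}$$
*The lower bound is realized by self-adjoint matrices $\xi(i,m)$ of operator norm at most one, for which $Q_\pi$ is $\lfloor n/d\rfloor^{\nu(\pi)/2}$ times a unitary.*

For many words the logarithm can be removed. Deleting the largest letter splits $\pi$ into two subwords. Call the longer one $A$ and the other, possibly empty, $B$; in case of a tie choose either. In a subword only the relative order of the letters matters. Put $\kappa=0$ for words of length one, and
$$\kappa(\pi)=\min\Big\{\frac{d-1}2,\ \kappa(A)+|B|\Big\},\qquad d\ge2.\tag{1.5}$$

**Theorem 3.** *We have $\nu(\pi)=\lfloor\kappa(\pi)\rfloor$ and*
$$K_\pi(n,p)\le(dp)^{d/2}\,n^{\kappa(\pi)/2}.\tag{1.6}$$
*Hence $K_\pi(n,p)\asymp n^{\nu(\pi)/2}$, with constants depending on $d$ and $p$, whenever $\kappa(\pi)$ is an integer. This includes all words of length at most five and all words with at most one peak.*

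For example, $K_{132}(n,p)\asymp\sqrt n$ and $K_{12543}(n,p)\asymp n$, although each of these words has one peak. For $\pi=132645$ we have $\kappa=5/2$, and Theorem 2 gives $K_\pi(n,p)=n^{1+o(1)}$.

We now turn to earlier work. The bounds for $K_M(d,p)$, $d\ge2$, in [1, Corollary 3] have orders $p^{d/2}$ and $p^d$. Ostrovsky and Sirota [2] lowered the second to $(p/\log p)^d$. Rio [3] proved that $K_M(1,p)=\sqrt{p-1}$. (In particular, the lower bound of order $p/\log p$ in [1, Corollary 2] cannot hold in this normalization.) Ricard and Xu [4] obtained the noncommutative form of Rio's inequality. The upper bound in (1.3) is a direct iteration of their result. What Theorem 1 adds is the optimality of the constant in every degree and the necessity of the condition on $\pi$.

The general moment inequalities for noncommutative martingales are due to Pisier and Xu [5] and Junge and Xu [6], [7]; see [8] for recent results on the constants. They bound a martingale by square functions, which for $Q_\pi$ remain to be estimated. Inequalities for polynomials are known under freeness [9] and for $q$-Gaussian variables [10]. These hypotheses exclude our examples. The closest precedent known to us for the role of the trace norm in Sections 5 and 6 is Victoir's theorem [11] that free Brownian motion has no Lévy area in the projective tensor product. Tensoring with the conjugate algebra and factorizing through the Haagerup tensor product, both used in Section 2, are standard methods of operator space theory [12].

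## 2. Main results: upper estimates

We use the following known facts.

**(a)** [4] For martingale differences $y_i$ and $2\le r<\infty$,
$$\Big|\sum y_i\Big|_r^2\le(r-1)\sum|y_i|_r^2.\tag{2.1}$$

**(b)** [5], [7] For the same $y_i$ and $r$, with an absolute constant $C$,
$$\Big|\sum y_i\Big|_r\le Cr\max\Big\{\Big|\Big(\sum y_i^*y_i\Big)^{1/2}\Big|_r,\ \Big|\Big(\sum y_iy_i^*\Big)^{1/2}\Big|_r\Big\}.\tag{2.2}$$

**(c)** [12, Chapter 5] The Haagerup norm of a tensor in $X_1\otimes_h\dots\otimes_hX_k$ is the infimum of $\prod\|A^m\|$ over its representations as a matrix product $A^1\odot\dots\odot A^k$. Here $A^m$ is a rectangular matrix over the operator space $X_m$. This tensor product respects completely isometric inclusions and complete contractions. The powers $R_n^{\otimes_hk}$ and $C_n^{\otimes_hk}$ of the row and column spaces carry the Euclidean norm. The identity maps between $R_n$ and $C_n$ have completely bounded norm $\sqrt n$.

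We also use Hölder's inequality and complex interpolation for noncommutative $L_r$ spaces [13], including multilinear interpolation [14, Theorem 4.4.1].

**Lemma 1.** *For $d\ge2$,*
$$\nu(\pi)=\min\big\{\lfloor(d-1)/2\rfloor,\ \nu(A)+|B|\big\}.\tag{2.3}$$
*Consequently $\nu=\lfloor\kappa\rfloor$.*

**Proof.** The letter $d$ is isolated in $\Gamma(\pi)$. Each letter of $A$ is joined to each letter of $B$, and the graph induced on $A$ is $\Gamma(A)$. Every edge not inside $A$ uses a letter of $B$. This gives "$\le$".

Conversely, choose $j=\min\{\nu(A),\lfloor(|A|-|B|)/2\rfloor\}$ disjoint edges inside $A$. At least $|B|$ letters of $A$ remain, so all of $B$ can be matched to them. The total $j+|B|$ is the right side of (2.3). The last assertion follows by induction. ∎

For matrices $A_1,\dots,A_n$ of a common size put
$$[A]=\max\Big\{\Big\|\sum A_i^*A_i\Big\|,\ \Big\|\sum A_iA_i^*\Big\|\Big\}^{1/2}.$$
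Transposing all the matrices does not change $[A]$. The next lemma supplies the integer part that appears in (2.3).

**Lemma 2.** *Every array $c$ on $\{1,\dots,n\}^k$ has a factorization $c(I)=A^1_{i_1}\cdots A^k_{i_k}$ into matrices with at most $n^k$ rows and columns, such that*
$$\prod_{m=1}^k[A^m]\le2^{k+1}\,n^{\lfloor k/2\rfloor/2}\,\|c\|.$$

**Proof.** The matrix norms $[\,\cdot\,]$ define the operator space $R_n\cap C_n$, which is the diagonal of $R_n\oplus_\infty C_n$. By (c) and the triangle inequality,
$$\|c\|_{(R_n\cap C_n)^{\otimes_hk}}\le\sum_{X_1,\dots,X_k\in\{R_n,C_n\}}\|c\|_{X_1\otimes_h\dots\otimes_hX_k}.$$
In each term one of the two spaces occurs at most $\lfloor k/2\rfloor$ times. Replace it by the other, at a cost of $\sqrt n$ for each occurrence. This bounds the term by $n^{\lfloor k/2\rfloor/2}\|c\|$. The definition of the Haagerup norm now gives the factorization, apart from the size of the matrices.

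Let $V_m$ be the span of the vectors $A^{m+1}_{i_{m+1}}\cdots A^k_{i_k}$, with $V_0=V_k=\mathbb C$. Then $\dim V_m\le n^k$ and $A^m_iV_m\subset V_{m-1}$. Restricting to these spaces preserves the products and does not increase $[A^m]$. ∎

**Lemma 3.** *Let $d\ge2$, and put $k=d-1$, $s=dp$, $\lambda=\max(s,\log n)$. Let $y(\cdot,1),\dots,y(\cdot,d)$ be families in the unit ball of $L_s$. Suppose that one family consists of a single arbitrary element and that the other $k$ are martingale difference sequences of length $n$. Put*
$$D=\sum_Ic(I)\,y(i_1,1)\cdots y(i_d,d),$$
*with no restriction on the order of the indices. Then*
$$|D|_p\le(sn)^{k/4}\|c\|,\tag{2.4}$$
$$|D|_p\le C_d\,\lambda^{d-1/2}\,n^{\lfloor k/2\rfloor/2}\|c\|.\tag{2.5}$$

**Proof of (2.4).** Let $\overline{\mathcal M}$ be the conjugate algebra, so that $\overline{xy}=\bar x\bar y$ and $\bar\tau(\bar x)=\overline{\tau(x)}$. In the tensor product of $\mathcal M$ and $\overline{\mathcal M}$ put
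$$Y_m=\sum_iy(i,m)\otimes\overline{y(i,m)}.$$
For the one-element family, $|Y_m|_s\le1$. For the others the summands are martingale differences in the product filtration, so $|Y_m|_s\le\sqrt{sn}$ by (2.1).

Let $|g|_{p'}\le1$, where $p'$ is the conjugate exponent. Hölder's inequality gives
$$\sum_I\big|\tau\big(g\,y(i_1,1)\cdots y(i_d,d)\big)\big|^2=(\tau\otimes\bar\tau)\big((g\otimes\bar g)Y_1\cdots Y_d\big)\le(sn)^{k/2}.$$
Now apply the Cauchy–Schwarz inequality to $\tau(gD)$ and take the supremum over $g$.

**Proof of (2.5).** Put $\varepsilon=1/\lambda$ and $N=n^k$. Then $d\varepsilon\le1/2$ and $(nN)^\varepsilon\le e^d$. Norms of matrices over $\mathcal M$ refer to the trace $\mathrm{Tr}\otimes\tau$.

*Step 1.* Let $y_1,\dots,y_n$ be martingale differences with $|y_i|_\lambda\le1$, and let the matrices $A_i$ have at most $N$ rows and columns. Then
$$\Big|\sum A_i\otimes y_i\Big|_\lambda\le C_d\,\lambda\,[A].\tag{2.6}$$
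Indeed, the first square function in (2.2) has the same norm as
$$\sum e_{i1}\otimes A_i\otimes y_i=\Big(\sum e_{ii}\otimes1\otimes y_i\Big)\Big(\sum e_{i1}\otimes A_i\otimes1\Big),$$
where $e_{ij}$ are matrix units. The first factor has $L_\lambda$ norm at most $(nN)^\varepsilon$. The second has operator norm at most $[A]$. The other square function is treated by taking adjoints. For a one-element family, (2.6) is immediate.

*Step 2.* Fix $j\in\{1,\dots,d\}$ and define $u$ by $1/u=1/2-k\varepsilon$. Then $2\le u\le\lambda$. Suppose that family $j$ lies in the unit ball of $L_u$ and the others in the unit ball of $L_\lambda$. We claim that $|D|_2$ is bounded by the right side of (2.5).

Apply Lemma 2 with the variables reordered, so that
$$c(I)=A^1_{i_1}\cdots A^{j-1}_{i_{j-1}}\;A^d_{i_d}A^{d-1}_{i_{d-1}}\cdots A^j_{i_j}.$$
An identity matrix is inserted in the place of the one-element family. The $A^j_i$ are column vectors. Start from the vector $f$ with entries
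$$f_\beta=\sum_i(A^j_i)_\beta\,y(i,j).$$
By the triangle inequality in $L_{u/2}$ and by (2.1), its $L_u$ norm, either as a row or as a column, is at most
$$\Big(\sum_\beta|f_\beta|_u^2\Big)^{1/2}\le\sqrt\lambda\,[A^j].$$

First regard $f$ as a row, and multiply it on the right by $\sum_i(A^m_i)^{\mathsf T}\otimes y(i,m)$ for $m=j+1,\dots,d$ in turn. Then rewrite the resulting row as a column, and multiply it on the left by $\sum_iA^m_i\otimes y(i,m)$ for $m=j-1,\dots,1$ in turn. The final vector has a single entry, equal to $D$.

By (2.6) and Hölder's inequality, each multiplication costs $C_d\lambda[A^m]$ and increases the reciprocal of the exponent by $\varepsilon$. The final exponent is therefore $2$.

The passage from a row to a column takes place at an exponent $v$ with $0\le1/2-1/v\le k\varepsilon$. This operation has norm one on $L_2$ and at most $N$ on $L_\infty$. By interpolation its norm on $L_v$ is at most $N^{1-2/v}\le N^{2k\varepsilon}\le C_d$. Multiplying all the costs and using Lemma 2 proves the claim.

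*Step 3.* Suppose that all the families lie in the unit ball of $L_\lambda$. Repeat Step 2 with $j=d$ and $u=\lambda$, treating $f$ as a column from the start. Only left multiplications occur, and we obtain the same bound for $|D|_{\lambda/d}$.

*Step 4.* In each of the $k$ martingale families substitute $y(i,m)=(E_i-E_{i-1})x(i,m)$, with arbitrary $x(i,m)$. Then $D$ becomes a $d$-linear map
$$\prod_{m=1}^d\ell_\infty(L_{1/\theta_m})\longrightarrow L_{1/(\theta_1+\dots+\theta_d)}.$$
Steps 2 and 3 bound its norm, with an extra factor $2^k$, at the vertices of the simplex
$$\Big\{\theta:\ \theta_m\ge\varepsilon\text{ for all }m,\ \ \sum\theta_m\le1/2\Big\}.$$
Multilinear interpolation extends the bound to the whole simplex. The point $(1/s,\dots,1/s)$ belongs to it, and this gives (2.5). ∎

**Proof of the upper bounds in Theorems 1–3.** For $d=1$, (2.1) gives $K_\pi(n,p)\le\sqrt{p-1}$. Let $d\ge2$ and $s=dp$.

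Write $Q_\pi=\sum_iD_i$, where $D_i$ collects the terms with $i_d=i$, and let $b_i$ be the corresponding slice of $b$. Each monomial of $D_i$ has the form $x\,\xi(i,d)\,y$, with $x$ and $y$ measurable at time $i-1$. Hence the $D_i$ are martingale differences, and
$$|Q_\pi|_p^2\le(p-1)\sum_i|D_i|_p^2.\tag{2.7}$$
We estimate $D_i$ in two ways.

First, fix the tuple $J$ of indices belonging to the letters of $B$, and let $b_{i,J}$ be the corresponding slice. The remaining sum is a polynomial of the form (1.1) for the word $A$, multiplied on one side by $|B|+1$ fixed factors. Thus
$$|D_i|_p\le K_A(n,s/|A|)\sum_J\|b_{i,J}\|\le K_A(n,s/|A|)\,n^{|B|/2}\,\|b_i\|.$$
Together with (2.7), this gives
$$K_\pi(n,p)\le\sqrt{p-1}\;n^{|B|/2}\,K_A(n,s/|A|).\tag{2.8}$$

Second, apply Lemma 3 with the one-element family $\xi(i,d)$. This gives
$$K_\pi(n,p)\le\min\Big\{s^{d/2}n^{(d-1)/4},\ \ C_d\,\lambda^d\,n^{\lfloor(d-1)/2\rfloor/2}\Big\}.\tag{2.9}$$

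The parameters $s$ and $\lambda$ are the same on both sides of (2.8). Induction on $d$ with (1.5) now gives (1.6), and induction with (2.3) gives the upper bound in (1.4). If $\pi$ has no peak, then $B$ is empty at every stage. Iterating (2.8) then yields the product in (1.3).

It remains to check the cases listed in Theorem 3. For odd $d$, the number $\kappa(\pi)$ is an integer whenever $\kappa(A)$ is. For $d=2$ it is zero. For $d=4$ it equals $\kappa(A)+|B|\in\{0,1\}$. This covers $d\le5$.

Finally, let $\pi$ have at most one peak. If $B$ is empty, then $\kappa(\pi)=\kappa(A)$ and we use induction. Otherwise $d$ is the peak, so $\kappa(A)=0$ and $\kappa(\pi)=|B|$. ∎

## 3. Lower estimates

**Proof of the lower bound in Theorem 2.** The idea is that a late factor standing between two earlier ones can exchange them, and so destroy their cancellation.

Put $N=\lfloor n/d\rfloor$ and $\nu=\nu(\pi)$. Reserve for the letter $m$ the times
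$$t(m,j)=(m-1)N+j,\qquad1\le j\le N.$$
Fix $\nu$ disjoint edges of $\Gamma(\pi)$. For each such edge $e=\{l,m\}$ choose a letter $\sigma(e)>\max(l,m)$ standing between $l$ and $m$.

Let $\rho_1,\dots,\rho_N$ be independent symmetric signs, realized as diagonal matrices of size $2^N$. To each chosen edge $e$ attach its own copy of $M_{2^N}\otimes M_{2^N}$, with the normalized trace. In it put
$$\eta(l,j)=\rho_j\otimes1,\qquad\eta(m,j)=1\otimes\rho_j,$$
and let $F_e$ be the flip $v\otimes w\mapsto w\otimes v$. These are self-adjoint unitaries, and
$$\eta(l,j)\,F_e\,\eta(m,j)=\eta(m,j)\,F_e\,\eta(l,j)=F_e.\tag{3.1}$$
Filter this algebra by adjoining $\eta(l,j)$ at time $t(l,j)$, $\eta(m,j)$ at time $t(m,j)$, and $F_e$ at time $t(\sigma(e),1)$. The flip is adjoined after all $2N$ signs. Each sign therefore has conditional expectation zero just before it is adjoined.

To each unmatched letter $m$ attach a two-point probability space with a symmetric sign $\eta(m,1)$, adjoined at time $t(m,1)$. Put $\eta(m,j)=0$ for $j>1$.

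Let $\mathcal M$ be the tensor product of all these algebras, with the product filtration. Define
$$\xi(t(m,j),m)=\eta(m,j)\prod_{e:\,\sigma(e)=m}F_e,$$
and set all other $\xi(i,m)$ equal to zero. The factors on the right belong to different tensor components, and the conditional expectations act componentwise. So the $\xi(i,m)$ are self-adjoint martingale differences of operator norm at most one.

Choose a number $j_e\in\{1,\dots,N\}$ for each edge. Put $i_m=t(m,j_e)$ if $m\in e$, and $i_m=t(m,1)$ if $m$ is unmatched. This produces $N^\nu$ increasing tuples. Let $b=N^{-\nu/2}$ on them and $b=0$ elsewhere, so that $\|b\|=1$. By (3.1), all the corresponding monomials equal the same unitary
$$U=\prod_eF_e\prod_{m\text{ unmatched}}\eta(m,1).$$
Therefore $Q_\pi=N^{\nu/2}U$. ∎

In particular, $K_\pi(n,p)$ is unbounded in $n$ whenever $\pi$ has a peak.

**Proof that the constant in (1.3) is optimal.** We use commuting variables, so the example serves for every word. Let $s=dp$ and $h>0$. Let $\varepsilon_i$ be independent symmetric signs and $W_i=h(\varepsilon_1+\dots+\varepsilon_i)$. For $0\le m\le d$ put
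$$X_m(i)=\frac{e^{mW_i}}{\cosh^i(mh)},\qquad R_m=\frac{\cosh^{m/s}(sh)}{\cosh(mh)},\qquad\xi(i)=\frac{\varepsilon_i\,e^{W_{i-1}}}{\cosh^{(i-1)/s}(sh)}.$$
The $\xi(i)$ are martingale differences with $|\xi(i)|_s=1$. We have $R_0=1$, and $R_m=|X_m(1)|_{s/m}>1$ for $m\ge1$. Also $|X_d(n)|_p=R_d^{\,n}$.

A direct calculation gives
$$X_m(i)-X_m(i-1)=a_m(i)\,X_{m-1}(i-1)\,\xi(i),\qquad a_m(i)=\tanh(mh)\Big(\frac{R_m}{R_{m-1}}\Big)^{i-1}.$$
Since $X_0=1$, iteration yields
$$X_d(n)=1+\sum_{l=1}^dP_l,\qquad P_l=\sum_{i_l<\dots<i_d\le n}\ \prod_{m=l}^da_m(i_m)\,\xi(i_m).$$
Let $b^{(l)}$ be the coefficient array of $P_l$. With the convention $i_{d+1}=n+1$,
$$R_d^{-n}\,b^{(l)}(i_l,\dots,i_d)=R_{l-1}^{-(i_l-1)}\prod_{m=l}^d\tanh(mh)\,R_m^{-(i_{m+1}-i_m)}.\tag{3.2}$$

If $l\ge2$, all the numbers $R_{l-1},\dots,R_d$ exceed one, and their exponents on the right add up to $-n$. Thus $R_d^{-n}\|b^{(l)}\|\to0$ as $n\to\infty$. By the upper bound already proved, $R_d^{-n}|P_l|_p\to0$. It follows that $R_d^{-n}|P_1|_p\to1$.

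For $l=1$, square (3.2) and sum the geometric series in the gaps $i_{m+1}-i_m$:
$$R_d^{-2n}\,\|b^{(1)}\|^2\le\prod_{m=1}^d\frac{\tanh^2(mh)}{R_m^2-1}.$$
Since $P_1$ is a polynomial of the form (1.1),
$$K_M(d,p)^2\ge\prod_{m=1}^d\frac{R_m^2-1}{\tanh^2(mh)}.$$
As $h\to0$ we have $R_m^2-1\sim m(s-m)h^2$, so the product tends to $\prod_{m=1}^d(s/m-1)$. Theorems 1–3 are proved. ∎

## 4. Applications to tails and to general polynomials

The commutative tail estimate [1, Theorem 1] has the exponent
$$M=\Big(\frac d2+\sum_{m=1}^d\frac1{q(m)}\Big)^{-1},\qquad0<q(m)\le\infty.$$

**Corollary 1.** *Suppose that $\|b\|\le1$ and $|\xi(i,m)|_s\le s^{1/q(m)}$ for all $s\ge2$. Then for every word and every $t>0$,*
$$T\big(Q_\pi,\ t\,n^{\kappa(\pi)/2}\big)\le\exp\big(2-d^{-1}(t/e)^M\big).$$
*For words without peaks, $\kappa(\pi)=0$ and the bound is uniform in $n$. For a word with a peak and any $t>0$, these hypotheses allow $T(Q_\pi,t)=1$ when $n$ is large enough.*

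**Proof.** By (1.6), $|Q_\pi|_p\le(dp)^{1/M}n^{\kappa(\pi)/2}$. Apply Chebyshev's inequality with $p=d^{-1}(t/e)^M$ if this number is at least $2$. Otherwise the bound is trivial. The last assertion follows from the example in Theorem 2. ∎

Next we allow all orders of multiplication at once, in a single martingale difference sequence.

**Corollary 2.** *Let $K(d,n,p)$ be the supremum of*
$$\Big|\sum_{i_1,\dots,i_d\le n\ \text{distinct}}c(I)\,\xi(i_1)\cdots\xi(i_d)\Big|_p$$
*over $\|c\|\le1$ and martingale differences with $|\xi(i)|_{dp}\le1$. Fix $d$ and $p$, and put $r=\lfloor(d-1)/2\rfloor$. Then $K(d,n,p)=n^{r/2+o(1)}$. If $d$ is odd or $d\le4$, then $K(d,n,p)\asymp n^{r/2}$. The same statements hold if only symmetric arrays $c$ are allowed.*

**Proof.** For the upper bounds, split the sum into $d!$ polynomials of the form (1.1) and apply Theorems 2 and 3.

For the lower bound, choose $\pi$ with the letter $d$ in a middle place. Then $\nu(\pi)=r$ by (2.3). In the example of Section 3 the $d$ sequences occupy disjoint blocks of time, so they merge into one sequence. The polynomial $\sum_{\pi'}Q_{\pi'}$, summed over all words, has a symmetric coefficient array of norm $\sqrt{d!}$.

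In the component of an edge $e=\{l,m\}$, a monomial of $Q_{\pi'}$ equals either $F_e$ or $\eta(l,j)\eta(m,j)F_e$. Hence $\tau(UQ_{\pi'})$ is either $N^{r/2}$ or $0$. The first value occurs for $\pi'=\pi$, so $|\sum_{\pi'}Q_{\pi'}|_p\ge N^{r/2}$. ∎

## 5. Estimates for individual coefficient arrays

A bound independent of $n$ can be restored by changing the norm on the coefficients. Let $X_\emptyset=\mathbb R$. If $\pi$ consists of a word $L$, the largest letter, and a word $R$, put
$$X_\pi=\ell_2^n\big(X_L\widehat\otimes X_R\big).$$
Here $\widehat\otimes$ is the projective tensor product of Banach spaces, and the outer index belongs to the largest letter. This defines a norm $\|b\|_\pi$ on real arrays indexed by $\{1,\dots,n\}^d$.

For words without peaks, $\|b\|_\pi=\|b\|$. For $\pi=132$ and $\pi=231$,
$$\|b\|_\pi=\Big(\sum_k\|b(\cdot,\cdot,k)\|_{S_1}^2\Big)^{1/2},$$
where $\|\cdot\|_{S_1}$ is the trace norm.

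**Theorem 4.** *For every word and every array $b$ on $I(d,n)$,*
$$\sup\big\{|Q_\pi|_p:\ |\xi(i,m)|_{dp}\le1\big\}\le(dp)^{d/2}\,\|b\|_\pi.$$
*If $d\le3$, the supremum is at least $\|b\|_\pi$.*

For the lower bound we use the Clifford algebra of a real Hilbert space. It is generated by self-adjoint elements $\gamma(v)$, linear in $v$, such that
$$\gamma(v)\gamma(w)+\gamma(w)\gamma(v)=2\langle v,w\rangle.$$
Its canonical trace vanishes on every nonempty product of generators with mutually orthogonal arguments.

**Lemma 4.** *Let $e_1,\dots,e_N,f_1,\dots,f_N$ be orthonormal, and let $a$ be a real $N\times N$ matrix. The Clifford algebra of their span contains a self-adjoint unitary $U$ such that*
$$\sum a_{ij}\,\gamma(e_i)\,U\,\gamma(f_j)=\sum a_{ij}\,\gamma(f_j)\,U\,\gamma(e_i)=\pm\|a\|_{S_1}\,U.$$

**Proof.** Take a singular value decomposition
$$\sum a_{ij}\,e_i\otimes f_j=\sum_{\alpha=1}^rs_\alpha\,u_\alpha\otimes v_\alpha.$$
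Put $w_\alpha=(u_\alpha-v_\alpha)/\sqrt2$ and $U=\gamma(w_1)\cdots\gamma(w_r)$. Multiplying by $\sqrt{-1}$ if necessary, we make $U$ self-adjoint.

Conjugation by $\gamma(w_\alpha)$ sends $\gamma(v)$ to $-\gamma(v-2\langle v,w_\alpha\rangle w_\alpha)$. The reflection in this formula exchanges $u_\alpha$ and $v_\alpha$, and fixes the other singular vectors. Hence
$$\gamma(u_\alpha)U\gamma(v_\alpha)=\gamma(v_\alpha)U\gamma(u_\alpha)=(-1)^rU.$$
Multiply by $s_\alpha$ and sum. ∎

**Proof of Theorem 4.** Call a tuple *admissible* for $\pi$ if the index of the largest letter exceeds all the other indices and, recursively, its restrictions to $L$ and $R$ are admissible. Increasing tuples are admissible. Let $\widetilde Q_\pi(b)$ be the sum (1.1) extended over all admissible tuples. We prove the upper bound for $\widetilde Q_\pi$ and arbitrary arrays, by induction on $d$.

Suppose that the slice $b_i$ is an elementary tensor $b'\otimes b''$. Then the $i$-th martingale difference is
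$$\widetilde Q_L(b'_{<i})\;\xi(i,d)\;\widetilde Q_R(b''_{<i}).$$
The subscript means that the outer index is restricted to values below $i$, which does not increase the norm. An empty word contributes a scalar. By the induction hypothesis and Hölder's inequality, this difference has $L_p$ norm at most $(dp)^{(d-1)/2}\|b'\|_L\|b''\|_R$. The definition of the projective norm extends the estimate to all slices, and (2.1) completes the induction.

For the lower bound and a word without peaks, take independent signs. For $132$ and $231$, take
$$\xi(i,1)=\gamma(e_i),\qquad\xi(j,2)=\gamma(f_j),\qquad\xi(k,3)=\varepsilon_kU_k.$$
Here the $\varepsilon_k$ are independent signs in an additional commutative tensor factor. The unitary $U_k$ is given by Lemma 4 for the matrix $(b(i,j,k))_{i,j<k}$. These are martingale differences for the filtration in which $\gamma(e_i)$, $\gamma(f_i)$ and $\varepsilon_i$ are adjoined at time $i$. Then
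$$Q_\pi=\sum_k\pm\|b(\cdot,\cdot,k)\|_{S_1}\,\varepsilon_kU_k,$$
and so $|Q_\pi|_p\ge|Q_\pi|_2=\|b\|_\pi$. ∎

*Example.* The matrix $\Delta_N=(1_{i<j})_{i,j\le N}$ has the nonzero singular values $\big(2\sin\frac{(2j-1)\pi}{4N-2}\big)^{-1}$, $1\le j<N$. Hence
$$\|\Delta_N\|_{S_1}\asymp N\log N.\tag{5.1}$$
For $b\equiv1$, the largest value of $|Q_{132}|_p$ is therefore of order $n^{3/2}\log n$. For commuting variables it is of order $n^{3/2}$.

## 6. Application to stochastic integration

Let $Z_1,\dots,Z_d$ be martingales on the time interval $[0,d]$, with a common filtration. By analogy with [1, Section 5], write $Z\in\mathrm{Lip}(s)$ if $|Z(t)-Z(u)|_s\le C|t-u|^{1/2}$ for some $C$.

Let $S_N$ be the polynomial (1.1) with $n=dN$, $b\equiv1$ and
$$\xi(i,m)=Z_m(i/N)-Z_m((i-1)/N).$$
It is a Riemann sum for the iterated integral
$$\int_{t_1<\dots<t_d}dZ_{\pi(1)}(t_{\pi(1)})\cdots dZ_{\pi(d)}(t_{\pi(d)}).$$

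**Theorem 5.** *If $\pi$ has no peak and all $Z_m$ belong to $\mathrm{Lip}(dp)$, then $S_N$ converges in $L_p$. If $\pi$ has a peak, there are self-adjoint martingales $Z_m$, belonging to $\mathrm{Lip}(s)$ for every finite $s$, such that $\sup_N|S_N|_1=\infty$.*

**Proof.** Consider step functions built from boxes $J_1\times\dots\times J_d$, where $J_1<\dots<J_d$ are intervals with rational endpoints. Their integrals are defined by linearity.

If $\pi$ has no peak, refine the intervals to a uniform grid and apply Theorem 1. This bounds the $L_p$ norm of the integral by a constant times the $L_2$ norm of the step function. The step functions that define $S_N$ converge in $L_2$ to the indicator of the simplex. Hence $S_N$ is a Cauchy sequence.

Now let $\pi$ have a peak. Take the least $m$ for which the letters $1,\dots,m+1$ do not occupy consecutive places. Then some letter $w>m+1$ stands between $m$ and $m+1$.

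Put $H=L_2([m-1,m];\mathbb R)$. We work in the tensor product of the Clifford von Neumann algebra of $H\oplus H$ and the commutative algebra of a Gaussian white noise $\beta$ on $[0,d]$, with the natural filtration. Let $\chi_t$ be the indicator of $[m-1,m]\cap[0,t]$, and define
$$Z_m(t)=\gamma(\chi_t\oplus0),\qquad Z_{m+1}(t)=\gamma(0\oplus\chi_t).$$
At mesh $1/N$ their nonzero increments are $N^{-1/2}\gamma(e_i)$ and $N^{-1/2}\gamma(f_i)$, where the vectors $e_i,f_i$ are orthonormal and depend on $N$.

For $r\ge1$ put $N_r=2^{2^r}$. Let $U_r$ be the unitary of Lemma 4 for the mesh $1/N_r$ and the matrix $\Delta_{N_r}$. With $G_r=(w-2^{1-r},\,w-2^{-r}]$, define
$$Z_w(t)=\sum_{r\ge1}U_r\,\beta(G_r\cap[0,t]).$$
For each remaining letter $l$ put $Z_l(t)=\beta([l-1,l]\cap[0,t])$.

The $U_r$ are measurable at time $m$, so $Z_w$ is a martingale. By (2.1), its series converges and $Z_w\in\mathrm{Lip}(s)$ for every finite $s$. The same property is clear for the other martingales.

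Because of the time supports, every order restriction in $S_N$ holds automatically, except $i_m<i_{m+1}$. Consequently
$$S_N=g\sum_r\beta(G_r)\,V_{N,r},\qquad V_{N,r}=\frac1N\sum_{i<j}\gamma(e_i)\,U_r\,\gamma(f_j).$$
The two Clifford generators are interchanged if $m+1$ precedes $m$ in $\pi$. The factor $g$ is a product of $d-3$ independent standard Gaussian variables, independent of the $\beta(G_r)$.

Fix $r$ and integrate out all $\beta(G_{r'})$ with $r'\ne r$. This does not increase the $L_1$ norm. By Lemma 4 and (5.1),
$$|S_{N_r}|_1\ge C_d^{-1}\,2^{-r/2}\,\frac{\|\Delta_{N_r}\|_{S_1}}{N_r}\ge C_d^{-1}\,2^{r/2}\longrightarrow\infty.\qquad∎$$

**Remark 1.** When $\kappa(\pi)$ is not an integer, we do not know whether a logarithmic factor in (1.4) is necessary. The first such words have length six.

**Remark 2.** For words with peaks we have not optimized the dependence on $p$. For such words of length at least four, a two-sided estimate for each individual array $b$ also remains open.
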